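# Exact Minimax Risk of Sequential Outcome-Weighted Learning with Unbounded Features and Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individualized treatment rule (ITR) uses a patient's features to choose a treatment. For trials with $k$ arms, Zhou, Wang and Zeng proposed sequential outcome-weighted multicategory (SOM) learning and stated a risk bound under noise conditions and a tail condition on the features. In this article, we determine the minimax excess risk up to a constant factor. The result covers every tail envelope for the features, every number of treatments, and outcomes with only a moment of order $s\in(1,2]$. It is also sharp in the confidence level. The effective sample size is $n/(k\log k)$. For features in $\mathbb R^d$ with tail exponent $\tau$, the rate changes form at $\tau=d(s-1)$, where a logarithmic factor is unavoidable. A localized version of SOM learning attains the minimax risk without knowing the envelope or any exponent, and needs $k-1$ binary comparisons per fit instead of $k!-1$. For fixed $k$ and bounded outcomes, Gaussian kernel SOM learning with sample splitting is optimal up to logarithms.

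**Keywords:** Personalized medicine, Multicategory classification, Weighted support vector machine, Geometric noise, Heavy tails, Minimax risk

## 1 Introduction

Patients with the same chronic disease often respond differently to the same therapy, and a clinician may have many therapies to choose from. A multi-arm trial can reveal which patients should receive which one. However, laboratory measurements and outcomes such as cost can be highly skewed. Patients with unusual features then have few counterparts in the trial, and those few are divided among all the arms.

Optimal ITRs can be estimated by regression (Qian and Murphy, 2011) or by outcome weighted learning (Zhao et al., 2012), which has margin-based multicategory versions (Zhang et al., 2020). SOM learning, due to Zhou, Wang and Zeng (henceforth ZWZ), combines $k!-1$ weighted support vector machines (SVMs). ZWZ showed that it is Fisher consistent. Their Theorem 2 states a risk bound under a noise exponent $q$, a geometric noise exponent $\beta$ and a tail exponent $\tau$. That bound is at best of order $n^{-q^2/\{(1+q)(1+2q)\}}$, and its dependence on $k$ is unspecified.

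The sharpest comparable results concern two classes. Geometric noise was introduced by Steinwart and Scovel (2007), and Steinwart and Christmann (2008, Chapter 8) obtained Gaussian kernel rates involving all three exponents. The refinements of Blaschzyk and Steinwart (2018) and Hamm and Steinwart (2021), and the lower bounds of García and Petersen (2025), assume bounded features. Wang (2026) treats two-arm outcome weighted learning with general losses, at rates up to $n^{-1/2}$.

Unbounded features are better understood when they have a density and the regression function is smooth (Gadat et al., 2016; Zhao and Lai, 2021; Zhao et al., 2025). The last two papers find a change of regime similar to ours. They leave a logarithmic gap at the transition and do not address optimality in $k$. For finitely many patient groups, Manski and Tetenov (2015) give upper bounds of order $(k\log k/n)^{1/2}$.

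In this paper, we prove matching upper and lower bounds that require neither smoothness nor a density. For polynomial tails and $\tau\neq d(s-1)$, the minimax excess risk is of order $(k\log k/n)^{1/\Gamma}$, where

$$
\Gamma=1+\frac d{2\beta}+\frac d\tau+\frac1{q+1}\Big(\frac1{s-1}-\frac d\tau\Big)_+ . \tag{1}
$$

For $\tau=\infty$ and $s=2$, this is the known exponent for binary Gaussian SVMs. For every finite $\tau$, it improves on the Steinwart–Christmann rate even with two classes. Our noise conditions involve only the optimal rule, whereas ZWZ constrain the contrast between each treatment and every subset of the others.

Section 2 describes the method, and Section 3 states the theorems. Section 4 evaluates the rate for specific tails and compares it with earlier bounds. Section 5 concludes, and the Appendix contains all proofs.

## 2 Methodology

### 2.1 Optimal treatment rules with several treatments

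We observe $n$ independent copies of $(\mathbf X,A,R)$, with features $\mathbf X\in\mathbb R^d$, treatment $A\in\{1,\dots,k\}$ and outcome $R$. Larger outcomes are better, and the probabilities $\pi_a(x)=P(A=a\mid \mathbf X=x)$ are known. Fix Borel versions on $\mathbb R^d$ of $\mu_a(x)=E[R\mid \mathbf X=x,A=a]$, and put $g_a=\max_b\mu_b-\mu_a$. The excess risk of a rule $\mathcal D$, written $\mathcal R(\mathcal D)-\mathcal R^*$ by ZWZ, is

$$
\mathcal E(\mathcal D)=E\,[g_{\mathcal D(\mathbf X)}(\mathbf X)].
$$

### 2.2 Main idea

Each step of SOM learning compares one treatment with the average of several others. If the kernel is constant on small cubes, all comparisons within a cube agree with a single ranking of the treatments. The permutations then become redundant, and near ties between poor treatments do no harm.

The number of observations per cube varies greatly between the center and the tail of the feature distribution. We therefore truncate the outcomes in each cube at a level that grows with its count. The tuning parameters are chosen by robust pairwise comparisons on held-out data.

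Truncation under a moment condition is used as in Bubeck et al. (2013), and tuning by local counts appears in Zhao and Lai (2021). The selection step is a median-of-means tournament (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020).

### 2.3 Method and algorithm

We first recall SOM learning. A *step* $\nu=(l,j,i)$ consists of a target $l\in\{2,\dots,k\}$, a permutation $j=(j_1,\dots,j_{l-1})$ of $\{1,\dots,l-1\}$, and a position $i<l$. With $j_l=l$, set

$$
W_\nu=\frac R{\pi_A(\mathbf X)}\Big\{I(A=j_i)-\frac{I(A\in\{j_{i+1},\dots,j_l\})}{l-i}\Big\},\qquad
\Phi_\nu=\mu_{j_i}-\frac1{l-i}\sum_{u>i}\mu_{j_u}.
$$

Then $E[W_\nu\mid\mathbf X]=\Phi_\nu(\mathbf X)$.

Given decision functions $f_\nu$, target $l$ is *accepted* at $x$ if some permutation $j$ has $f_{(l,j,i)}(x)<0$ for all $i<l$. The SOM rule returns the largest accepted target, or 1 if there is none. Step $\nu$ is reached on the set $G_\nu$ where no target above $l$ is accepted and $f_{(l,j,u)}<0$ for all $u<i$. Its decision function minimizes

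$$
\mathbb P_n\Big[I(\mathbf X\in G_\nu)\,|W_\nu|\,\{1-\operatorname{sign}(W_\nu)f(\mathbf X)\}_+\Big]+\lambda\|f\|^2 \tag{2}
$$

over a reproducing kernel Hilbert space (RKHS). Here $\mathbb P_n$ is the training average and $\operatorname{sign}(0)=1$.

Our *localized SOM learning* takes a confidence parameter $\epsilon\ge0$. Let $K=\lceil\log_2n\rceil$ and $\epsilon'=\epsilon+\log(3n)$.

1. Use the first $m=\lfloor n/2\rfloor$ observations for training. Consider all triples $(h,T,v)$ with $h^{-1},T\in\{1,2,4,\dots,2^K\}$ and $v\in\{0,1/K,\dots,1\}$.

2. For each triple, partition $\mathbb R^d$ into a grid of cubes of side $h$. In a cube $B$ with $n_B$ training points, clip each outcome to $[-T_B,T_B]$, where
$$T_B=\min\{T,\ (n_B/(k\log k))^v\}.$$
Denote the clipped outcomes by $\widetilde R_i$. The candidate rule assigns to $B$ any maximizer of
$$S_a(B)=\sum_{i\le m:\ \mathbf X_i\in B}\widetilde R_i\,I(A_i=a)/\pi_a(\mathbf X_i).$$

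3. Let $J$ be the smallest odd integer with $2^J\ge(K+1)^6e^{\epsilon'}$. If $J>n/2$, return any rule. Otherwise form $J$ blocks of size $\lfloor(n-m)/J\rfloor$ from the held-out data. For candidates $\mathcal D,\mathcal D'$, let $M(\mathcal D,\mathcal D')$ be the median of the block averages of
$$Z=R\,\{I(A=\mathcal D'(\mathbf X))-I(A=\mathcal D(\mathbf X))\}/\pi_A(\mathbf X).$$
Return a candidate $\widehat{\mathcal D}$ minimizing $\max_{\mathcal D'}M(\mathcal D,\mathcal D')$.

Step 2 is SOM learning on the clipped outcomes, with the kernel $I(x,x'\text{ lie in the same cube})$. Indeed, (2) then separates over cubes. For every $\lambda>0$, its solution on $B\subset G_\nu$ has the sign of $S_{j_i}(B)-(l-i)^{-1}\sum_{u>i}S_{j_u}(B)$. The pointwise argument of Appendix A.1, with $S_a(B)$ in place of $\mu_a(x)$, shows that the SOM rule maximizes $S_a(B)$. A maximizer is found with $k-1$ comparisons.

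## 3 Theoretical Justification

We first give a quantitative form of Fisher consistency and then turn to the minimax risk.

### 3.1 Fisher consistency

Define the excess risk of step $\nu$ by

$$
\mathcal E_\nu=E\big[I(\mathbf X\in G_\nu)\,|\Phi_\nu(\mathbf X)|\,I\{\operatorname{sign}f_\nu(\mathbf X)\ne\operatorname{sign}\Phi_\nu(\mathbf X)\}\big].
$$

**Theorem 1.** *For any measurable decision functions, the SOM rule satisfies* $\mathcal E(\mathcal D)\le\sum_{\nu=(l,j,i)}(l-i)\,\mathcal E_\nu$.

Fisher consistency is the case in which every $\mathcal E_\nu$ vanishes. Because the inequality is linear, it avoids the outer power $q/(1+q)$ in the bound of ZWZ. Beygelzimer and Langford (2009) proved a linear inequality for a different reduction, the offset tree.

### 3.2 Risk bounds

Let $\gamma(x)$ be the difference between the largest and second largest of $\mu_1(x),\dots,\mu_k(x)$. Let $\Delta_a(x)$ be the distance from $x$ to $\{g_a=0\}$. Distances to the empty set are infinite. Fix $c\ge1$, $q\in[0,\infty)$, $\beta\in(0,\infty)$, $s\in(1,2]$ and any nonincreasing function $r:(0,1]\to[1,\infty)$. We assume the following.

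(A.1) (Noise) For all $t>0$,
$$P\{\gamma(\mathbf X)\le t\}\le ct^q,\qquad E\Big[\max_a g_a(\mathbf X)I\{\Delta_a(\mathbf X)\le t\}\Big]\le ct^{2\beta}.$$

(A.2) (Tail envelope) $P\{|\mathbf X|>c\,r(u)\}\le u$ for all $u\in(0,1]$.

(A.3) (Outcome and design) $E[|R|^s\mid\mathbf X,A]\le c$, and $\pi_a(x)\ge1/(ck)$ for all $a,x$.

For Gaussian kernels we use a stronger noise condition. For a contrast $\Phi=\mu_a-|\mathcal S|^{-1}\sum_{b\in\mathcal S}\mu_b$ with $a\notin\mathcal S$, let $\Delta_\Phi(x)$ be the distance from $x$ to $\{x':\Phi(x)\Phi(x')\le0\}$.

(A.1′) For every such $\Phi$ and all $t>0$,
$$P\{|\Phi(\mathbf X)|\le t\}\le ct^q,\qquad E\big[|\Phi(\mathbf X)|e^{-\Delta_\Phi(\mathbf X)^2/t}\big]\le ct^\beta.$$

**Remark 1.** When the means are continuous and lie between two positive constants, (A.1′) is condition (C.1) of ZWZ, up to the value of $c$. It implies (A.1) with constant $ek^2c$. To see this, note that if $b$ is optimal at $x$, then $\Delta_{\mu_b-\mu_a}(x)\le\Delta_a(x)$, and sum over pairs. The tail condition of ZWZ is (A.2) with $r(u)=u^{-1/\tau}$.

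Put

$$
N=\frac n{k\log k},\qquad s'=\frac s{s-1},\qquad \zeta=\frac{q+1}{q+s'},\qquad
\delta_h(u)=\min\Big\{1,\Big(\frac{r(u)^d}{Nh^du}\Big)^{1/s'}\Big\}.
$$

One can read $\delta_h(u)$ as the smallest treatment difference detectable at resolution $h$ among the outermost fraction $u$ of patients. Our rate is

$$
\psi=\inf_{0<h\le1}\{h^{2\beta}+\phi(h)\},\qquad \phi(h)=\int_0^1\delta_h(u)\,I\{u\le\delta_h(u)^q\}\,du. \tag{3}
$$

**Theorem 2.** *Under (A.1)–(A.3), for all $n,k\ge2$ and $\epsilon\ge0$, localized SOM learning satisfies*

$$
\mathcal E(\widehat{\mathcal D})\le C\big\{\psi+(k\epsilon/n)^{\zeta}\big\}
$$

*with probability at least $1-e^{-\epsilon}/n$. With $\epsilon=0$, it also satisfies $E[\mathcal E(\widehat{\mathcal D})]\le C\psi$. The constant $C$ depends only on $(c,d,q,\beta,s)$. In particular, it does not depend on $k$ or $r$.*

**Theorem 3.** *There are constants $c_0$ and $C$, depending only on $(d,q,\beta,s)$, with the following property. Fix $c\ge c_0$, $n,k\ge2$, an envelope $r$ and a design allowed by (A.3). Let $\mathcal P$ be the class of distributions with this design that satisfy (A.1)–(A.3). Every estimated rule $\widetilde{\mathcal D}$ satisfies*

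*(a)* $\ \sup_{\mathcal P}P\{\mathcal E(\widetilde{\mathcal D})\ge\psi/C\}\ge1/8$;

*(b)* $\ \sup_{\mathcal P}P\big[\mathcal E(\widetilde{\mathcal D})\ge\{\psi+(k\epsilon/n)^\zeta\}/C\big]>e^{-\epsilon}$ *whenever* $3\le\epsilon\le n/k$.

*If $c_0$ and $C$ may depend on $k$, then (a) also holds over the subclass that satisfies (A.1′) and has continuous means between two positive constants. If $s=2$, the outcomes can be taken bounded by $c$ throughout.*

**Remark 2.** Thus $\psi$ is the order of the minimax expected excess risk, and $\psi+(k\epsilon/n)^\zeta$ is the order of its minimax quantile at level $1-e^{-\epsilon}$. For a fixed envelope, uniformly consistent estimation is possible exactly when $n/(k\log k)\to\infty$. This follows from dominated convergence in (3) and from (5) below.

The last theorem concerns the estimator of ZWZ, changed only by sample splitting.

**Theorem 4.** *Assume (A.1′), (A.2), (A.3) with $s=2$, and $|R|\le c$. Let $n\ge k!$ and $0<h\le1$. Fit each step (2) on its own fold of $\lfloor n/k!\rfloor$ observations, with kernel $\exp(-|x-x'|^2/h^2)$ and $\lambda=n^{-1}\log n$. For every $\epsilon\ge1$, with probability at least $1-e^{-\epsilon}$, the SOM rule has excess risk at most*

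$$
C\,\{h^{2\beta}+\phi(h)\}\,(\log n)^2\,\{\epsilon+(\log n)^{d+1}\},
$$

*where $C$ depends only on $(c,d,q,\beta,k)$.*

## 4 Examples

Let $\Gamma_\infty=1/\zeta+d/(2\beta)$, which is the value of (1) at $\tau=\infty$.

**Corollary 1.** *Let $N\ge3$. If $r(u)=u^{-1/\tau}$ with $0<\tau\le\infty$, then*

$$
\psi\asymp\begin{cases}N^{-1/\Gamma},&\tau\ne d(s-1),\\[2pt] \{(\log N)^{s'}/N\}^{1/\Gamma},&\tau=d(s-1).\end{cases}
$$

*If $r(u)=\{\log(e/u)\}^{\kappa}$ with $\kappa>0$, and $q>0$, then* $\psi\asymp\{(\log N)^{\kappa d}/N\}^{1/\Gamma_\infty}$.

When $\tau<d(s-1)$, the rate depends on neither $q$ nor $s$. The risk then comes from patients with large treatment effects and almost no neighbors in the trial. At $\tau=d(s-1)$, about $\log N$ scales contribute equally. Sub-Gaussian tails correspond to $\kappa=1/2$, and for $q>0$ they cost exactly a factor $(\log N)^{d/2}$ in sample size.

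**Remark 3.** Take bounded outcomes and fixed $k$. By our calculation, optimizing the oracle inequality of Steinwart and Christmann (2008, Section 8.3) gives (1) with $\tau/(d+\tau)$ in place of $(1-d/\tau)_+$, up to an arbitrarily small loss. The former is strictly larger for every finite $\tau$. For $q=1$, $\beta=d$ and $\tau=2d$, the bound of ZWZ is at best $n^{-1/6}$, the Steinwart–Christmann rate is $n^{-3/7}$, and the minimax rate is $n^{-4/9}$.

**Remark 4.** The exponent printed in Theorem 2 of ZWZ does not involve $\beta$, whereas $1/\Gamma\le2\beta/d$. By Theorem 3, for small $\beta$ their bound cannot hold with a constant that is uniform over their class. Their conditions also require only a first moment of $R$. Since $\Gamma\to\infty$ as $s\downarrow1$, a first moment gives no uniform polynomial rate, so some strengthening such as (A.3) is necessary.

## 5 Conclusions

We have determined the minimax excess risk for multicategory ITRs under geometric noise, jointly in the sample size, the number of treatments, the feature tails, the outcome moments and the confidence level. Localized SOM learning attains it adaptively.

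For Gaussian kernels, our bound loses logarithmic factors and requires fixed $k$, bounded outcomes and separate folds. We do not know whether these restrictions are necessary. The results are theoretical, and the constants have not been optimized.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line, with the dependence stated in the result being proved.

### A.1 Proof of Theorem 1

Fix $x$, and let $a=\mathcal D(x)$ and $M_l=\max_{b\le l}\mu_b(x)$. Then

$$
g_a(x)=\sum_{l>a}(M_l-M_{l-1})+(M_a-\mu_a).
$$

Suppose $l>a$ and $M_l>M_{l-1}$, so that $\mu_l=M_l$. Let $j$ sort $\mu_1,\dots,\mu_{l-1}$ in increasing order. Target $l$ is not accepted, so there is a first $i$ with $f_\nu(x)\ge0$, where $\nu=(l,j,i)$. Then $x\in G_\nu$, and

$$
-(l-i)\Phi_\nu=\sum_{u>i}(\mu_{j_u}-\mu_{j_i})\ge M_l-M_{l-1}>0 .
$$

Hence $f_\nu(x)$ has the wrong sign, and $(l-i)|\Phi_\nu|\ge M_l-M_{l-1}$.

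If $a=1$, the last term vanishes. Otherwise let $j$ be a permutation through which $a$ is accepted. All steps $(a,j,i)$ are reached and have negative decision functions, so each loses $(\Phi_{(a,j,i)})_+$ at $x$. Put $L_i=\max_{u\ge i}\mu_{j_u}$. A maximum is at least an average, so

$$
L_i-L_{i+1}=(\mu_{j_i}-L_{i+1})_+\le(\Phi_{(a,j,i)})_+ .
$$

These differences sum to $M_a-\mu_a$. No step has been used twice, and integration over $x$ completes the proof. ∎

### A.2 Proof of Theorem 2

Write $\omega=1/(Nh^d)$, and call $u$ *active* if $u\le\delta_h(u)^q$. Since $\delta_h$ is nonincreasing,

$$
\phi(h)\ge u\,\delta_h(u)\quad\text{for every active }u. \tag{4}
$$

The function $\phi$ is nonincreasing in $h$ and equals 1 when $\omega\ge1$. When $\omega<1$, taking $u=\omega^{q/(q+s')}$ in (4) gives $\phi(h)\ge\omega^\zeta$. Therefore

$$
\psi\ge\min\{1,N^{-1/\Gamma_\infty}\}. \tag{5}
$$

Also $g_a,\gamma\le2c$ almost surely. Any claimed bound that exceeds a positive constant is thus trivial.

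In Steps 1–4, fix a candidate $\mathcal D_{h,T,v}$ with $|v-1/s|\le1/K$. Then $z^v/z^{1/s}\in[1/2,2]$ for $1\le z\le n$. For each cube with $w_B=P(\mathbf X\in B)>0$, a bar denotes the conditional mean given $\mathbf X\in B$, and

$$U_B=\min\{1,(Nw_B)^{-1/s'}\}.$$

**Step 1: a sum over cubes.** We claim that for every fixed $b>0$,

$$
\Lambda(b):=\sum_Bw_BU_B\exp\{-\bar\gamma_B/(bU_B)\}\le C_b\,\phi(h). \tag{6}
$$

Let $U$ and $\bar\gamma$ be the values for the cube containing $\mathbf X$. In a cube with $\bar\gamma_B\le t$, at least half of the mass has $\gamma\le2t$, by Markov's inequality. Hence

$$
P(\bar\gamma\le t)\le Ct^q,\qquad E\,e^{-\bar\gamma/t}=\int_0^\infty e^{-z}P(\bar\gamma\le tz)\,dz\le Ct^q. \tag{7}
$$

The inequality $U_B>\delta_h(u)$ forces $w_B<uh^d/r(u)^d$. At most $C\{r(u)/h\}^d$ cubes meet the ball of radius $c\,r(u)$. So (A.2) gives $P\{U>\delta_h(u)\}\le Cu$.

Let $V(y)$ be the length of the interval $\{u:\delta_h(u)>y\}$. Letting $u\downarrow V(y)$ gives $P(U>y)\le CV(y)$, which is trivial if $V(y)=1$. Now split the expectation over the events $\{y<U\le2y\}$, for $y=2^{-1},2^{-2},\dots$. By (7),

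$$
\Lambda(b)\le C_b\sum_yy\min\{V(y),y^q\}\le C_b\int_0^1\min\{V(y),y^q\}\,dy .
$$

Every $u<\min\{V(y),y^q\}$ is active and has $\delta_h(u)>y$. By Fubini's theorem, the last integral is at most $\phi(h)$. This proves (6).

**Step 2: cubes with few observations.** Call $B$ *light* if $Nw_B<6$. Call any other cube *undersampled* if $n_B<mw_B/2$, and *regular* otherwise. Light cubes have $U_B\ge1/3$, so their total mass is at most $C\Lambda(1)$.

A fixed collection of non-light cubes with total mass $w$ is entirely undersampled with probability at most $e^{-mw/8}$, by Chernoff's bound. Summing over collections, the undersampled mass exceeds $y$ with probability at most

$$
e^{-my/16}\prod_{B\text{ not light}}(1+e^{-mw_B/16}).
$$

With probability at least $1-e^{-\epsilon'}$, this mass is therefore at most $16(\epsilon'+\sum_{B\text{ not light}} e^{-mw_B/16})/m$.

For a non-light cube, $mw_B\ge Nw_B/3\ge\max\{2,U_B^{-2}/3\}$, because $s'\ge2$. Hence $e^{-mw_B/16}/m\le Cw_BU_Be^{-2c/U_B}$. By (6), on this event the cubes that are not regular contribute at most $C\{\phi(h)+\epsilon'/n\}$ to the excess risk.

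**Step 3: reduction within a regular cube.** Let $\widehat a$ be the selected treatment, and let $a_B$ be optimal at some fixed point of $B$. Since $\Delta_{a_B}\le\sqrt d\,h$ on $B$, (A.1) gives

$$
\sum_Bw_B\,\bar g_{a_B}(B)\le Ch^{2\beta}. \tag{8}
$$

Put $\Xi_B=\max_a|S_a(B)/n_B-\bar\mu_a(B)|$. Then $\bar g_{\widehat a}\le\bar g_{a_B}+2\Xi_B$.

If $\widehat a=a_B$ or $\Xi_B\le\bar g_{a_B}$, we have $\bar g_{\widehat a}\le3\bar g_{a_B}$. Otherwise $\gamma\le g_{\widehat a}+g_{a_B}$ pointwise, so $\bar\gamma_B\le4\Xi_B$. In all cases,

$$
\bar g_{\widehat a}\le3\bar g_{a_B}+2\,\Xi_B\,I(\Xi_B\ge\bar\gamma_B/4). \tag{9}
$$

**Step 4: concentration over regular cubes.** Condition on the cube memberships of the training points. The observations remain independent, and those in $B$ have the law of $(\mathbf X,A,R)$ given $\mathbf X\in B$.

By (A.3), each summand of $S_a(B)$ is bounded by $ckT_B$ and has second moment at most $c^2kT_B^{2-s}$. Its mean is within $cT_B^{1-s}$ of $\bar\mu_a(B)$. Put $\rho_B=16ckT_B/n_B$. Bernstein's inequality gives

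$$
P(\Xi_B\ge y)\le2k\,e^{-2y/\rho_B}\qquad\text{for }y\ge2cT_B^{1-s}.
$$

In a regular cube, $n_B/(k\log k)\ge Nw_B/6\ge1$. With $U_B'=\max\{U_B,T^{1-s}\}$, the definition of $T_B$ yields

$$
T_B^{1-s}\le CU_B',\qquad \rho_B\log(2k)\le CU_B,\qquad w_B\rho_B\le96ckT/n. \tag{10}
$$

So there is a constant $C_1$ such that $P(\Xi_B\ge y)\le e^{-y/\rho_B}$ for all $y\ge C_1U_B'$. Set $y_B=\max\{C_1U'_B,\bar\gamma_B/4\}$ and $\xi_B=\Xi_BI(\Xi_B\ge y_B)$. Then

$$
\Xi_BI(\Xi_B\ge\bar\gamma_B/4)\le C_1U_B'\,I(\bar\gamma_B\le4C_1U_B')+\xi_B .
$$

By (6) and (7), the first terms, weighted by $w_B$, sum to at most $C\{\phi(h)+T^{-(s-1)(q+1)}\}$.

For the second terms, take $\chi=n/(192ckT)$, so that $\chi w_B\le1/(2\rho_B)$. Use $e^z-1\le ze^z$ and $z\le4\rho_Be^{z/(4\rho_B)}$, and then integrate the tail bound:

$$
E\,e^{\chi w_B\xi_B}-1\le4\chi w_B\rho_B\,E\big[e^{3\Xi_B/(4\rho_B)}I(\Xi_B\ge y_B)\big]\le16\chi w_B\rho_B\,e^{-y_B/(4\rho_B)} .
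$$

Since $\rho_B\le CU_B$ and $y_B\ge\bar\gamma_B/4$, independence and (6) give

$$E\exp\Big(\chi\sum_Bw_B\xi_B\Big)\le\exp\{C\chi\phi(h)\}.$$

Thus $\sum_Bw_B\xi_B\le C\phi(h)+\epsilon'/\chi$ with probability at least $1-e^{-\epsilon'}$. Combining this with Step 2, (8) and (9), we obtain, with probability at least $1-2e^{-\epsilon'}$,

$$
\mathcal E(\mathcal D_{h,T,v})\le C\big\{h^{2\beta}+\phi(h)+T^{-(s-1)(q+1)}+kT\epsilon'/n\big\}.
$$

Choose $h$ attaining (3) within a factor 2. We may assume $h\ge1/n$ and $k\epsilon'\le n$, since otherwise (11) below is trivial. Round $h$ and $T=\{n/(k\epsilon')\}^{1-\zeta}$ upward to their grids. The resulting candidate $\mathcal D_0$ satisfies, with the same probability,

$$
\mathcal E(\mathcal D_0)\le C\{\psi+(k\epsilon'/n)^\zeta\}. \tag{11}
$$

**Step 5: selection.** Since $J\le C\epsilon'$, every rule satisfies (11) if $J>n/2$. Assume $J\le n/2$ and condition on the training data. For a pair of candidates,

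$$
EZ=\mathcal E(\mathcal D)-\mathcal E(\mathcal D'),\qquad E|Z|^s\le Ck^{s-1}P(\mathcal D\ne\mathcal D').
$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum Y_i|^s\le2\sum E|Y_i|^s$ for independent centered variables and $1\le s\le2$. It shows that, with probability at least $15/16$, a block average is within

$$
x_0=C(kJ/n)^{1/s'}P(\mathcal D\ne\mathcal D')^{1/s}
$$

of $EZ$. The median violates this bound with probability at most $2^J16^{-J/2}=2^{-J}$. So it holds for all pairs with probability at least $1-e^{-\epsilon'}$.

Let $\Sigma=\mathcal E(\mathcal D)+\mathcal E(\mathcal D')$ and $t=(kJ/n)^{1/(q+s')}$. Where the two rules differ, their losses add to at least $\gamma$. Hence $P(\mathcal D\ne\mathcal D')\le(ct^{q+1}+\Sigma)/t$. Young's inequality gives

$$
x_0\le(ct^{q+1}+\Sigma)/3+C(kJ/n)t^{1-s'}\le\Sigma/3+x_1,\qquad x_1=C(kJ/n)^\zeta .
$$

Consequently,

$$
\tfrac23\mathcal E(\widehat{\mathcal D})-\tfrac43\mathcal E(\mathcal D_0)-x_1\le M(\widehat{\mathcal D},\mathcal D_0)\le\max_{\mathcal D'}M(\mathcal D_0,\mathcal D')\le\tfrac43\mathcal E(\mathcal D_0)+x_1 .
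$$

So $\widehat{\mathcal D}$ satisfies (11) with probability at least $1-3e^{-\epsilon'}=1-e^{-\epsilon}/n$.

Finally, by (5) we may assume $N\ge1$. Then $k\log(3n)/n\le C(1+\log N)/N$. Since $\zeta>1/\Gamma_\infty$, (5) gives $\{k\log(3n)/n\}^\zeta\le C\psi$. We may therefore replace $\epsilon'$ by $\epsilon$. The bound in expectation follows because $\mathcal E\le2c$ and $1/n\le\psi$. ∎

### A.3 Proof of Theorem 3

We use a multiscale, $k$-ary version of the hypercube method (see Audibert and Tsybakov, 2007), with two-point outcome laws as in Bubeck et al. (2013).

**Outcome laws.** For $t\in(0,1]$, put $p=t^{s'}$. Let $F_t^1$ and $F_t^0$ be the laws of $p^{-1/s}$ times a Bernoulli variable with parameter $p/2$ and $p/4$, respectively. Their $s$th moments are at most 1, and their means differ by $t/4$. Bounding the Kullback–Leibler (KL) divergence by the $\chi^2$ divergence shows that it is at most $p/2$ in both directions. If $s=2$, the Bernoulli laws with parameters $1/2+t/4$ and $1/2$ have the same three properties and may be used instead.

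The feature distribution will have finitely many atoms. Each atom $z$ has a mass $w_z$, a level $t_z$, a radius $\varrho_z$ and a best treatment $\theta_z$. At $z$, treatment $\theta_z$ has outcome law $F^1_{t_z}$ and all others have $F^0_{t_z}$.

When $|x-z|<\varrho_z$, the outcome at $x$ follows the law at $z$ with probability $1-|x-z|/\varrho_z$ and is zero otherwise. These balls will be disjoint, and the outcome is zero outside them. The means are then continuous, and $\Delta_a(z)=\varrho_z$ for $a\ne\theta_z$. All mass not assigned below goes to the origin, which has $t=\varrho=\theta=1$.

**Choice of scales.** The set $\{h\le1:\phi(h)\ge h^{2\beta}\}$ is nonempty. Choose $h$ in it that exceeds half of its supremum. Then $\psi\le2(2h)^{2\beta}$: evaluate (3) at $2h$ if $2h\le1$, and use $\psi\le2$ otherwise.

For $j\ge1$, let $u_j=2^{-j}$, $r_j=r(u_j)$ and $t_j=\delta_h(u_j)$. By monotonicity,

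$$\phi(h)\le\sum_{j:\ u_j\text{ active}}u_jt_j.$$

Group the active indices by the value of $i=\lfloor\log_2r_j\rfloor$. If $j'>j$ belong to the same group, then $u_{j'}t_{j'}\le2^{d}\,2^{-(j'-j)/s}u_jt_j$. So each group sum is at most $C$ times its first term. We can therefore retain finitely many active indices, at most one per group, such that

$$
\Sigma_0:=\sum_{j\text{ retained}}u_jt_j\ge h^{2\beta}/C .
$$

Put $\eta=\min\{1/6,h^{2\beta}/\Sigma_0\}$. Then $\psi/C\le\eta\Sigma_0\le h^{2\beta}$.

For a retained $j$ in group $i$, spread mass $\eta u_j$ equally over $h\mathbb Z^d\cap[2^{i+2},2^{i+3})^d$. Give these atoms level $t_j$ and radius $h/2$. There are at least $(r_j/h)^d$ of them, so

$$
Nw_zt_z^{s'}\le\eta\le1/6. \tag{12}
$$

**Verification of the conditions.** The atoms of index $j$ have norm at most $8\sqrt d\,r_j$. If $c\ge8\sqrt d$, an atom beyond radius $c\,r(u)$ has $r_j>r(u)$, and hence $u_j<u$. Such atoms have total mass at most $2\eta u$, which proves (A.2).

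Since $u_j\le t_j^q$ for retained indices, $P(\gamma\le y)\le2(4y)^q$. The expectation in (A.1) at distance $y$ is at most

$$h^{2\beta}I(y\ge h/2)+I(y\ge1)\le(4^\beta+1)y^{2\beta}.$$

Condition (A.3) holds by construction.

**Proof of (a).** Draw the $\theta_z$, for $z\ne0$, independently and uniformly from $\{1,\dots,k\}$. Fix $z$ and condition on the other labels. The mutual information between $\theta_z$ and the data is at most the average KL divergence to any fixed law. Take the law in which all treatments at $z$ follow $F^0_{t_z}$. By (12), the information is at most

$$
\frac1k\sum_anw_z\pi_a(z)\frac{t_z^{s'}}2=\frac{nw_zt_z^{s'}}{2k}\le\frac{\log k}{12}.
$$

By data processing, it is at least the Bernoulli divergence $\mathrm{kl}(p_z,1/k)$, where $p_z=P\{\widetilde{\mathcal D}(z)=\theta_z\}$. Moreover, $\mathrm{kl}(3/4,1/k)\ge(\log k)/6$. For $k=2$ the left side exceeds $0.13$, and for $k\ge3$ it exceeds $\frac34\log k-0.57$. Hence $p_z<3/4$.

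The excess risk is at least

$$Y=\sum_{z\ne0}w_z(t_z/4)I\{\widetilde{\mathcal D}(z)\ne\theta_z\}.$$

With $Y_0=\eta\Sigma_0/4$, we have $Y\le Y_0$ and $EY\ge Y_0/4$. Thus $P(Y\ge Y_0/8)\ge1/8$ under the prior, and hence for some fixed choice of labels. This proves (a).

**Proof of (b).** Let $t=(k\epsilon/n)^{1/(q+s')}\le1$. Besides the origin, use a single atom $z=(4,\dots,4)$ with mass $t^q/2$, level $t$ and radius 1. The conditions hold as before.

Let $\theta_z$ be either of the two treatments with the smallest probabilities at $z$. These probabilities sum to at most $2/k$, so the KL divergence between the two sample laws is at most $nt^{q+s'}/(2k)=\epsilon/2$.

For any test between two laws, the larger error probability is at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2). Here this exceeds $e^{-\epsilon}$, because $\epsilon\ge3$. An error costs $t^{q+1}/8=(k\epsilon/n)^\zeta/8$. Since $1/8>e^{-3}$, this construction or the one in (a), whichever has the larger loss, proves (b).

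**The subclass.** Restrict $\theta_z$ to $\{1,2\}$ and divide $\eta$ by $k\log k$. Add a constant $H$ to the outcomes of treatments 1 and 2. Give each treatment $a\ge3$ the constant outcome $Hb_a$, where $b_a\in(0,1)$ and $1,b_3,\dots,b_k$ are rationally independent.

For $H$ large, depending only on $k$, every contrast other than $\pm(\mu_1-\mu_2)$ has constant sign and absolute value at least 1. Such contrasts satisfy (A.1′). For $\pm(\mu_1-\mu_2)$, the first inequality of (A.1′) was checked above. The second follows from

$$h^{2\beta}e^{-h^2/(4y)}+e^{-1/y}\le Cy^\beta.$$

The information about $\theta_z$ is now at most $nw_zt_z^{s'}/4\le1/24<(\log2)/6$. The proof of (a) therefore applies with two labels. ∎

### A.4 Proof of Theorem 4

Write $\psi_h=h^{2\beta}+\phi(h)$ and $\ell=\epsilon+(\log n)^{d+1}$. We may assume $\psi_h<1/2$. By Theorem 1, it suffices to bound a single $\mathcal E_\nu$ and take a union bound over the steps.

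Condition on the earlier folds, so that $G=G_\nu$ is fixed, and drop the index $\nu$. Put $f^*=\operatorname{sign}\Phi$. For $|f|\le1$, define

$$
Z_f=I_G\,W\,(f^*-f),\qquad \mathcal H(f)=EZ_f=E[I_G|\Phi||f^*-f|].
$$

Let $\bar f$ be the solution of (2), clipped to $[-1,1]$. Then $\mathcal E_\nu\le\mathcal H(\bar f)$. Clipping does not increase the weighted hinge loss, which equals $|W|-Wf$ on $[-1,1]$. So every $f_0$ in the RKHS with $|f_0|\le1$ satisfies

$$
\mathbb P_nZ_{\bar f}\le\mathbb P_nZ_{f_0}+\lambda\|f_0\|^2. \tag{13}
$$

**Shells.** Let $u_j=2^{-j}$, and let $j^*$ be the largest $j$ with $u_j>\psi_h$. By (5), $j^*\le C\log n$. Let $Q_1$ be the ball of radius $c\,r(u_1)$, and for $2\le j\le j^*$ let

$$Q_j=\{c\,r(u_{j-1})<|x|\le c\,r(u_j)\}.$$

Then $P(Q_j)\le2u_j$, and the mass outside these sets is at most $2\psi_h$. With $m_j=\{r(u_j)/h\}^d$, we claim that

$$
m_j\min\{u_j,\psi_h^{q/(q+1)}\}\le N\psi_h^2,\qquad\text{and hence}\qquad m_j\le N\psi_h. \tag{14}
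$$

If $u_j$ is active, (4) gives $u_j\delta_h(u_j)\le\psi_h<u_j$. Then $\delta_h(u_j)<1$, and $m_ju_j/N=\{u_j\delta_h(u_j)\}^2\le\psi_h^2$.

If $u_j$ is not active, define $y$ by $y^{q+2}=m_j/N$. Inactivity gives $y^q<u_j$, so $\delta_h(y^q)\ge y$ and $y^q$ is active. By (4), $y^{q+1}\le\psi_h$. This proves (14).

**Approximation.** We use the convolution construction of Steinwart and Scovel (2007). Let $\varphi$ be the density of $\xi\sim\mathcal N(0,h^2I_d/4)$. Put $r^*=c\,r(u_{j^*})$, $g=f^*I(|\cdot|\le r^*+1)$ and $f_0=\varphi*g$. Then $|f_0|\le1$.

The kernel equals $(\pi h^2)^{d/2}\int\varphi(x-y)\varphi(x'-y)\,dy$. Consequently,

$$\|f_0\|^2\le(\pi h^2)^{-d/2}\|g\|_{L^2}^2\le Cm_{j^*}\le Cn\psi_h.$$

For $|x|\le r^*$, the function $g$ equals $f^*(x)$ on the open ball around $x$ of radius $\min\{\Delta_\Phi(x),1\}$. Since $Ee^{|\xi|^2/h^2}=2^{d/2}$,

$$
|f_0(x)-f^*(x)|\le C\{e^{-\Delta_\Phi(x)^2/h^2}+e^{-1/h^2}\}.
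$$

By (A.1′), $\mathcal H(f_0)\le C\psi_h$.

**Estimation.** Comparison with $f=0$ shows that the solution of (2) has norm at most $C\sqrt n$. So $\bar f$ and $f_0$ both belong to the class $\mathcal F$ of clipped functions from an RKHS ball of radius $C\sqrt n$.

The unit ball of the RKHS of $e^{-|x-x'|^2}$ has sup-norm entropy at most $C\{\log(1/y)\}^{d+1}$ on $[0,1]^d$ at radius $y<1/2$ (van der Vaart and van Zanten, 2009, Lemma 4.5). Cover $Q_j$ by $Cm_j$ cubes of side $h$ and rescale. This gives a $1/n$-net of $\mathcal F$ on $Q_j$ with log-cardinality at most $Cm_j(\log n)^{d+1}$.

Let $v_j(f)=E[I_GI_{Q_j}|f^*-f|]$. The variable $Z_fI_{Q_j}$ is bounded by $C$ and has second moment at most $Cv_j(f)$. Apply Bernstein's inequality to the nets and to the indicator of $\{|\mathbf X|>r^*\}$. With probability at least $1-e^{-\epsilon}/k!$, we have $\mathbb P_n(|\mathbf X|>r^*)\le C\ell\psi_h$ and

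$$
|(\mathbb P_n-P)(Z_fI_{Q_j})|\le C\big\{(m_j\ell\,v_j(f)/n)^{1/2}+m_j\ell/n\big\}\quad\text{for all }f\in\mathcal F,\ j\le j^* .
$$

We have $v_j(f)\le4u_j$, and (A.1′) gives $v_j(f)\le2cy^q+\mathcal H(f)/y$ for every $y>0$. Taking $y=\psi_h^{1/(q+1)}$,

$$
v_j(f)\le C\min\{u_j,\psi_h^{q/(q+1)}\}\{1+\mathcal H(f)/\psi_h\}.
$$

Insert (14), use $N\le n$, and sum over the shells. For all $f\in\mathcal F$,

$$
|(\mathbb P_n-P)Z_f|\le C\log n\,\big[\{\ell\psi_h(\psi_h+\mathcal H(f))\}^{1/2}+\ell\psi_h\big]\le\tfrac12\mathcal H(f)+C\ell\psi_h(\log n)^2 .
$$

Applying this to both sides of (13) gives

$$\mathcal H(\bar f)\le3\mathcal H(f_0)+2\lambda\|f_0\|^2+C\ell\psi_h(\log n)^2\le C\ell\psi_h(\log n)^2. \qquad∎$$

### A.5 Proof of Corollary 1

By (5), it suffices to consider large $N$. The two terms in (3) are monotone in opposite directions. Hence $\psi\asymp h^{2\beta}$ for any $h\le1$ with $\phi(h)\asymp h^{2\beta}$.

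For polynomial tails, let $\alpha=(1+d/\tau)^{-1}$ and $\omega<1$. Then $\delta_h(u)=1$ exactly when $u\le\omega^\alpha$. Also, $u$ is active exactly when $u\le u_0=\omega^{q\alpha/(q+\alpha s')}$. Therefore

$$
\phi(h)=\omega^\alpha+\omega^{1/s'}\int_{\omega^\alpha}^{u_0}u^{-1/(\alpha s')}du\asymp
\begin{cases}\omega^{\alpha(q+1)/(q+\alpha s')},&\alpha s'>1,\\ \omega^\alpha\log(e/\omega),&\alpha s'=1,\\ \omega^\alpha,&\alpha s'<1.\end{cases}
$$

The three cases correspond to $\tau$ above, at and below $d(s-1)$.

For the logarithmic envelope and small $\omega$, the largest active point solves $u_0=\delta_h(u_0)^q$, and $\log(e/u_0)\asymp\log(1/\omega)$. For $u\le u_0$, we have $\log(e/u)\le\log(e/u_0)\log(eu_0/u)$. Together with (4), this gives

$$\phi(h)\asymp u_0\delta_h(u_0)\asymp[\omega\{\log(1/\omega)\}^{\kappa d}]^\zeta.$$

In each case, set $h^{2\beta}$ equal to the claimed rate. Then $\log(1/\omega)\asymp\log N$, and substitution gives $\phi(h)\asymp h^{2\beta}$. ∎

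## References

Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

Beygelzimer, A. and Langford, J. The offset tree for learning with partial labels. In *Proceedings of KDD*, 2009.

Blaschzyk, I. and Steinwart, I. Improved classification rates under refined margin conditions. *Electronic Journal of Statistics*, 12:793–823, 2018.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59:7711–7717, 2013.

Gadat, S., Klein, T., and Marteau, C. Classification in general finite dimensional spaces with the k-nearest neighbor rule. *Annals of Statistics*, 44:982–1009, 2016.

García, J. and Petersen, P. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628, 2025.

Hamm, T. and Steinwart, I. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Annals of Statistics*, 49:3153–3180, 2021.

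Lecué, G. and Lerasle, M. Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 48:906–931, 2020.

Lugosi, G. and Mendelson, S. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22:925–965, 2020.

Manski, C. F. and Tetenov, A. Clinical trial design enabling ε-optimal treatment rules. arXiv:1509.07913, 2015.

Qian, M. and Murphy, S. A. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210, 2011.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Steinwart, I. and Scovel, C. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35:575–607, 2007.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

van der Vaart, A. W. and van Zanten, J. H. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37:2655–2675, 2009.

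von Bahr, B. and Esseen, C.-G. Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Annals of Mathematical Statistics*, 36:299–303, 1965.

Wang, Z. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204, 2026.

Zhang, C., Chen, J., Fu, H., He, X., Zhao, Y.-Q., and Liu, Y. Multicategory outcome weighted margin-based learning for estimating individualized treatment rules. *Statistica Sinica*, 30:1857–1879, 2020.

Zhao, P. and Lai, L. Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Transactions on Information Theory*, 67, 2021.

Zhao, P., Fan, R., Wang, S., Shen, L., Zhang, Q., Ke, Z., and Zheng, T. Contextual bandits for unbounded context distributions. In *Proceedings of ICML*, 2025.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118, 2012.

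Zhou, X., Wang, Y., and Zeng, D. Sequential outcome-weighted multicategory learning for estimating optimal individualized treatment rules. Manuscript.
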